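# Limits of Online Capacitated General Matching with Knapsack: The Optimal Ratio Is 1/3 When Total Cost Moderately Exceeds the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best possible competitive ratio for Online Capacitated General Matching with Knapsack (OCGMK) as a function of $\beta$, the total edge cost divided by the budget. For $\beta\le1$ the optimal ratio is $1/2$. For $\beta>1$, Wu, Bao, Liang, and Wang achieve about $0.159/\beta$. We prove that no online algorithm beats $1/3$ for any $\beta>1$, and that $1/3$ is optimal on general graphs for $1<\beta\le5/3$. On bipartite graphs with one-sided arrivals, the optimal ratio equals $1/3$ exactly when $1<\beta\le2$, and it is at most $8/25$ for $\beta>2$. As $\beta\to\infty$, our upper bound falls to $12/41\approx0.293$, while $1/(4+\mathrm e^{-2})\approx0.242$ remains achievable. The upper bounds hold against the true offline optimum, even with unit capacities and a known arrival order. The algorithms allow arbitrary capacities and an unknown order; we do not bound their running time.

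## 1 Introduction

In this paper, we ask how far the guarantees for Online Capacitated General Matching with Knapsack (OCGMK) can be improved. In this problem, due to Wu et al. (2026), vertices arrive one at a time and reveal random rewards on their edges to earlier vertices. Edges are accepted irrevocably, subject to vertex capacities and one shared cost budget. Let $\beta$ be the total cost of all edges divided by the budget. The OCKA algorithm of Wu et al. is $\frac{\gamma}{2\beta}$-competitive, where $\gamma=1/(3+\mathrm e^{-2})\approx0.319$, and it is $1/2$-competitive without the budget.

Their guarantee thus falls from $0.5$ to about $0.159$ when $\beta$ passes $1$, although the budget still covers almost the whole graph. Deciding how much of this fall is necessary involves three difficulties. (i) The known tight example for knapsack (Jiang, Ma, and Zhang 2022) is measured against a linear program, whereas OCGMK uses the ***true offline optimum***. (ii) The losses from the two constraints ***do not simply add up***. Each is usually forced by a rare high reward, and an algorithm that waits can collect both rare rewards. (iii) An optimal algorithm must handle ***indivisible costs*** without any further loss. Related work is discussed in Appendix A.

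**Our Contribution** We give a family of hard instances, and algorithms that meet the resulting bound for small $\beta$.

(i) We show that no algorithm beats $4k/(13k-1)$ when $\beta>k$, for every integer $k\ge1$. The construction repeats a rare reward at many vertices, so that it is rare for each vertex but not for the budget. A variant gives $12/41$ as $\beta\to\infty$. This is below $\gamma$, so the combination is strictly harder than either constraint alone.

(ii) We achieve $1/3$ on general graphs for $\beta\le5/3$, and under one-sided bipartite arrivals for $\beta\le2$. Both ratios are optimal when $\beta>1$, and the second range cannot be extended.

(iii) As a complement, we achieve $1/(4+\mathrm e^{-2})$ for every $\beta$, which limits how much stronger any impossibility result can be.

| Range | Optimal ratio, general | Optimal ratio, one-sided |
|---|---|---|
| $\beta\le1$ (known) | $1/2$ | $1/2$ |
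| $1<\beta\le5/3$ | $\mathbf{1/3}$ | $\mathbf{1/3}$ |
| $5/3<\beta\le2$ | in $[0.241,\,1/3]$ | $\mathbf{1/3}$ |
| $\beta>2$ | in $[0.241,\,8/25]$ | in $[0.241,\,8/25]$ |
| $\beta\to\infty$ | in $[0.241,\,12/41]$ | in $[0.241,\,12/41]$ |

## 2 The OCGMK Problem

### 2.1 Problem Formulation

An instance has a simple graph $G=(V,E)$, integer capacities $c_v\ge1$, and edge costs $d(e)\in(0,1]$. The budget is normalized to $1$. We write $d(S)=\sum_{e\in S}d(e)$, so $\beta=d(E)$. The rewards $r(e)$ are independent and discrete, with finite means.

A *matching* is an edge set with at most $c_v$ edges at each vertex $v$. A matching $S$ is *feasible* if $d(S)\le1$. Let $O(r)$ be a feasible set of maximum reward, with ties broken by a fixed rule, and let OPT be its reward.

We allow zero rewards for convenience. Adding $\eta$ to every reward changes the value of any set by at most $\eta|E|$, so our upper bounds also hold for positive rewards.

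### 2.2 Online Environment and Optimal Competitive Ratio

The algorithm knows the graph, capacities, costs, and reward distributions. The arrival order is fixed in advance but hidden. In time slot $t$, a vertex arrives and reveals the rewards on the set $E_t$ of its edges to earlier vertices. The algorithm irrevocably accepts a subset of $E_t$, keeping the accepted set feasible. A vertex $u$ is *full* once it has $c_u$ accepted edges.

An instance is *one-sided* if $G$ is bipartite and one known side, the *offline* side, arrives before the other.

A possibly randomized algorithm is $\alpha$-competitive on a class of instances if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$ on each of them. Let $\alpha^*(\beta)$ be the supremum of achievable ratios on instances with $d(E)=\beta$. Define $\alpha^*_{\rm bip}(\beta)$ likewise for one-sided instances. Then $\alpha^*\le\alpha^*_{\rm bip}$. Both functions are nonincreasing, since we can add isolated edges of zero reward.

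## 3 Hard Instance Design

Fix integers $k\ge1$ and $n\ge2$, and a number $\delta\in(0,1/2)$. Put $\varepsilon=n^{-1/2}$ and $\theta_j=(k+j)/(2k)$ for $j\in[k]$. The instance has a *detached* and an *attached* variant, with parameters

$$\text{detached: } A_j=B_j=\theta_j;\qquad \text{attached: } A_j=\theta_j(1-\ln\theta_j),\quad B_j=\theta_j(1+\ln\theta_j).$$

In both variants, $A_j$ and $B_j$ increase with $j$, lie in $(0,1]$, and sum to $2\theta_j$. Set $B_0=0$.

### 3.1 Graph and Rewards

All capacities are $1$. There are $n$ offline vertices called *hubs*. Every edge is either incident to a hub or isolated, and has its own online endpoint. A random edge is *active* if its reward is nonzero. Edges are revealed in four phases.

1. **Sure edges.** For each level $j\in[k]$, each hub has an edge of reward $A_j/n$.
2. **Lottery edges.** For each level $j\in[k]$, each hub has an edge that is active with probability $\varepsilon$, with reward $(B_j-B_{j-1})/(n\varepsilon)$.
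3. **Heavy edges.** These have levels $j\in[k-1]$ and reward $1$ when active. In the detached variant, level $j$ has one isolated edge, inactive with probability $\theta_j/\theta_{j+1}$. In the attached variant, it has one edge at each hub, inactive with probability $(\theta_j/\theta_{j+1})^{2/n}$.
4. **Final edge.** One isolated edge is active with probability $\varepsilon$, with reward $1/\varepsilon$.

### 3.2 Costs

We call sure and lottery edges *light*. A light edge of level $j$ costs $s_j=\delta(2n+1)^{j-1-k}$. The light edges of level at most $j$ therefore cost

$$T_j=\delta(2n+1)^{-k}\big((2n+1)^j-1\big)$$

in total. Note that $T_j<s_{j+1}$ for $j<k$, and $T_k<\delta$. A heavy edge of level $j$ costs $1-T_j$, and the final edge costs $1$.

Thus a heavy edge of level $j$ fits in the budget with all light edges of level at most $j$. It fits with no light edge of higher level and with no other heavy edge. The final edge fits with nothing.

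The case $k=1$ shows the idea. The offline optimum collects about $1$ from each of the sure edges, the lottery edges, and the final edge. An online algorithm can expect only $1$ from the hubs, and it forfeits the final edge as soon as it starts collecting there.

## 4 Algorithm Design

Our three algorithms share a sampling step and differ in how they select among the sampled edges. They use exact offline optima and exact probabilities, none of which depend on the future arrival order.

### 4.1 Candidate Sets

We follow the resampling method of Ezra et al. (2020). In time slot $t$, let $\hat r$ consist of the observed rewards on $E_t$ and fresh samples on all other edges. The *candidate set* is $R_t=O(\hat r)\cap E_t$. The probabilities $x_e=\Pr\{e\in O(r)\}$ satisfy

$$\sum_{e\ni u}x_e\le c_u\quad(u\in V),\qquad \sum_{e\in E}x_ed(e)\le1. \tag{1}$$

A *rule* accepts only candidates, and observes realized rewards only through the candidate sets. It *serves $e\in E_t$ at rate $\alpha$* if $\Pr\{e\text{ is accepted}\mid R_t=R\}=\alpha$ for every possible $R\ni e$.

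### 4.2 The Circuit Rule for $\beta\le5/3$

The subroutine `Thin`$(F,H,\alpha)$ considers only edges in $F$. An edge $e\in F\cap E_t$ is *eligible* if, before slot $t$, its earlier endpoint is not full and, when $e\in H$, no edge of $H$ has been accepted. An eligible candidate $e$ is accepted with probability $\alpha/\Pr\{e\text{ is eligible}\}$.

Lemma 5 shows that one of two cases occurs.

- **(a)** There is a feasible set $Q$ such that every matching in $E\setminus Q$ is feasible. With probability $1/3$, we accept exactly the candidates in $Q$. Otherwise we run `Thin`$(E\setminus Q,\emptyset,1/2)$.
- **(b)** There is a set $H$ such that the feasible sets are exactly the matchings with at most one edge of $H$. We run `Thin`$(E,H,1/3)$.

### 4.3 The Seat Rule for One-Sided Instances with $\beta\le2$

**Seats** Discard edges with $x_e=0$. At each offline vertex $u$, sort the edges by nonincreasing cost. Lay them out consecutively from $0$ as left-closed, right-open intervals $I_e$ of length $x_e$. Each interval $[i,i+1)$ whose integer endpoint $i$ is covered is a *seat* of $u$. By (1), $u$ has at most $c_u$ seats.

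The edge covering $i$ is the seat's *owner*. Since $x_e\le1$, no edge owns two seats. Every edge that is not an owner lies inside one seat and is a *guest* of that seat.

For a seat $s$, let $p_s$ be its owner's cost and $q_s$ its largest guest cost, or $0$ if it has no guest. Put $w_s=p_s-q_s\ge0$ and $D=\sum_sq_s$, summing over all seats. Since $\sum_s(p_s+q_s)\le\beta\le2$,

$$\sum_sp_s\le2-D,\qquad \sum_sw_s\le2(1-D). \tag{2}$$

**Routing** The subroutine `Route`$(F)$ sends a candidate $e\in F$ to seat $s$ of its offline endpoint with probability $|I_e\cap s|/x_e$. If $s$ is empty, then $e$ is accepted and occupies $s$ with probability $1/(2-\ell)$. Here $\ell\le1$ is the length of $s$ covered by previously revealed edges of $F$.

**Decisions** We distinguish two cases.

- **(a)** Every $w_s\le1-D$. We split the seats into three possibly empty groups, each of total $w$-value at most $1-D$, and choose one uniformly. We accept all candidate owners of the chosen group, and run `Route` on the guests of the other two groups.
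- **(b)** Some $w_s>1-D$. Let $g$ own $s$. If the next edge $g'$ in its layout exists and is an owner, let $Q=\{g,g'\}$. Otherwise let $Q=\{g\}$. With probability $1/3$, we accept exactly the candidates in $Q$. Otherwise we run `Route`$(E\setminus Q)$.

### 4.4 The Reuse Rule for Arbitrary $\beta$

Let $\alpha=1/(4+\mathrm e^{-2})$, and call $\mu(\cdot)=\Pr\{\cdot\}/\alpha$ the *mass* of an event. Let $X$ be the accepted cost before slot $t$. A run of the algorithm is *open* if $X>0$.

Given $R_t=R\ne\emptyset$ and $\tau\in[0,1]$, an open run scans $R$ in a fixed order. An edge is *available* if its earlier endpoint is not full and it fits in the budget remaining at that moment. Let $L_e(\tau)$ be the mass of open runs on which $e$ is available, conditional on $R_t=R$. An available edge is accepted with probability $\min\{1,\tau/L_e(\tau)\}$.

If $L_e(1)\ge1$ for all $e\in R$, we use $\tau=1$. Otherwise we use a $\tau<1$ with $\min_{e\in R}L_e(\tau)=\tau$. A run with $X=0$ accepts all of $R$ with probability $(1-\tau)/\mu(X=0)$, and otherwise accepts nothing.

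## 5 Competitive Ratio Analysis

We state our results here and prove them in Appendix B.

**Theorem 1.** *(Impossibility) For every integer $k\ge1$ and every $\beta>k$,*

$$\alpha^*(\beta)\le\alpha^*_{\rm bip}(\beta)\le\frac{4k}{13k-1}.$$

*Moreover, $\lim_{\beta\to\infty}\alpha^*_{\rm bip}(\beta)\le12/41$. These bounds hold even for disjoint unions of stars with unit capacities and a known arrival order.*

**Theorem 2.** *(Optimal Ratio on General Graphs) For $1<\beta\le5/3$, we have $\alpha^*(\beta)=1/3$.*

**Theorem 3.** *(Sharp Threshold for One-Sided Arrivals) We have $\alpha^*_{\rm bip}(\beta)=1/3$ for $1<\beta\le2$, and $\alpha^*_{\rm bip}(\beta)\le8/25$ for $\beta>2$.*

**Theorem 4.** *(Guarantee for All Budgets) For every $\beta$, we have $\alpha^*(\beta)\ge1/(4+\mathrm e^{-2})$.*

## 6 Conclusion

A discontinuity at $\beta=1$ is inherent in OCGMK: the optimal ratio drops from $1/2$ to exactly $1/3$. Under one-sided arrivals, it stays there until a second discontinuity at $\beta=2$. We have not determined the exact ratio on general graphs for $5/3<\beta\le2$, or in either model for $\beta>2$.

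## A Related Work

### A.1 Prophet Matching

Without a budget, the ratio $1/2$ is achievable under one-sided arrivals (Alaei, Hajiaghayi, and Liaghat 2012; Feldman, Gravin, and Lucier 2015), under general vertex arrivals (Ezra et al. 2020), and with capacities (Wu et al. 2026). It is optimal by the classical example of a sure reward followed by a rare one (Krengel and Sucheston 1978). For $k=1$, each of our hubs is a copy of that example. We know of no earlier published upper bound below $1/2$ for OCGMK.

Gravin and Wang (2019) prove an upper bound of $4/9$ under edge arrivals. Hard instances are also known for intersections of many matroids (Kleinberg and Weinberg 2012; Fotakis, Platanos, and Tolias 2026). Neither setting is a special case of OCGMK.

### A.2 Online Stochastic Knapsack

For a knapsack alone, Dütting et al. (2020) obtain $1/5$. Jiang, Ma, and Zhang (2022) obtain $\gamma$ and show it is tight against the linear programming relaxation. We borrow their device of a last, rare item that needs the whole budget. Lemmas 7 and 8 adapt their exponential invariant and integration argument to full vertices and to candidate sets with several edges. The bounds of Yoshinaga and Kawase (2023) concern a different model, in which sizes are revealed after acceptance.

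### A.3 Contention Resolution and Rounding

Our rules are batched online contention resolution schemes (Feldman, Svensson, and Zenklusen 2021; Ezra et al. 2020). Lemma 3 is the reduction of Ezra et al. The acceptance probabilities in `Thin` and `Route` follow Alaei (2014) and Ezra et al., and the layout of seats is that of Shmoys and Tardos (1993). The new ingredients of Theorems 2 and 3 are the structure in Lemma 5 and the division into owners and guests.

## B Competitive Ratio Analysis

We analyze the hard instances in Appendix B.1 and the three rules in Appendices B.2–B.4.

### B.1 Analysis of the Hard Instances

**Lemma 1.** *(Online Reward) In both variants, every online algorithm has $\mathbb E[\mathrm{ALG}]\le1+kn^{-1/4}$.*

*Proof.* **Overview:** The reward from light edges is offset by the lost chance of taking a heavy or final edge.

**Detailed Proof:** Fix the algorithm's random bits. Its decisions on the sure edges are then deterministic. Let $\rho n$ hubs be *free*, meaning unmatched after that phase.

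Let $Y_j$ be the total realized reward of the lottery edges of level at most $j$ at free hubs. Then $\mathbb E[Y_j]=\rho B_j$ and

$$\operatorname{Var}(Y_j)\le\frac1{n\varepsilon}\sum_{i\le j}(B_i-B_{i-1})^2\le n^{-1/2}.$$

Hence $\Delta=\sum_{j=1}^k|Y_j-\rho B_j|$ has mean at most $kn^{-1/4}$. We condition on all lottery rewards and show that the expected total reward is at most $1+\Delta$.

Suppose no light edge is accepted. The algorithm then accepts at most one edge. A heavy edge pays at most $1$. If it accepts no heavy edge, the final edge pays $1$ in expectation, independently of the past. The bound follows.

Otherwise, let $j$ be the highest level of an accepted light edge. The light edges pay at most $(1-\rho)A_j+\rho B_j+\Delta$. Any further reward comes from a single heavy edge of level at least $j$, which must be isolated or at a free hub.

In the detached variant, some such edge is active with probability $1-\prod_{i=j}^{k-1}\theta_i/\theta_{i+1}=1-\theta_j$. Since $A_j=B_j=\theta_j$, the total is at most $1+\Delta$.

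In the attached variant, this probability is $1-\theta_j^{2\rho}$. By $1+z\le\mathrm e^z$,

$$(1-\rho)A_j+\rho B_j=\theta_j\big(1+(2\rho-1)\ln\theta_j\big)\le\theta_j^{2\rho}.$$

The total is again at most $1+\Delta$. □

**Lemma 2.** *(Offline Reward) Let $m=1$ in the detached variant and $m=2$ in the attached variant. For fixed $k$,*

$$\liminf_{n\to\infty}\mathbb E[\mathrm{OPT}]\ge3+\sum_{j=1}^{k-1}(2\theta_j-1)(\theta_{j+1}^m-\theta_j^m). \tag{3}$$

*Proof.* **Overview:** The offline solution sees the heavy edges before choosing the level of its light edges.

**Detailed Proof:** Define a matching $S_j$ as follows. At each hub, take the active lottery edge of lowest level among levels $1,\dots,j$. If there is none, take the sure edge of level $j$. Each hub contributes at least $(1-\varepsilon)^k(A_j+B_j)/n=(1-\varepsilon)^k2\theta_j/n$ in expectation.

Let $J$ be the highest level of an active heavy edge, with $J=0$ if there is none. Telescoping gives $\Pr\{J<j\}=\theta_j^m$ for $j\in[k]$.

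Take the final edge alone if it is active. Otherwise, take $S_k$ if $J=0$. If $J\ge1$, take the first active heavy edge of level $J$ together with $S_J$, omitting the edge of $S_J$ that shares its hub, if any. This set is feasible by Section 3.2. Since the phases are independent,

$$\mathbb E[\mathrm{OPT}]\ge1+(1-\varepsilon)^{k+1}\Big(1-\frac1n\Big)\Big[2\Pr\{J=0\}+\sum_{j=1}^{k-1}(1+2\theta_j)\Pr\{J=j\}\Big].$$

The bracket equals $2+\sum_{j=1}^{k-1}(2\theta_j-1)\Pr\{J=j\}$, which gives (3). □

*Proof of Theorem 1.* The detached variant has total cost below $k+\delta$. Choose $\delta<\beta-k$ and pad the total cost to $\beta$. The right side of (3) is

$$3+\sum_{j=1}^{k-1}\frac jk\cdot\frac1{2k}=\frac{13k-1}{4k}.$$

Lemma 1 gives the first claim as $n\to\infty$.

In the attached variant, the sum in (3) tends to $\int_{1/2}^1(2\theta-1)\,2\theta\,d\theta=5/12$ as $k\to\infty$. Given $\eta>0$, choosing first $k$ and then $n$ large yields an instance on which no algorithm exceeds $12/41+\eta$. Padding extends this bound to all larger $\beta$. □

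### B.2 Analysis of the Circuit Rule

**Lemma 3.** *(Candidate Sets) Each $R_t$ is feasible and independent of the history before slot $t$. An edge served at rate $\alpha$ is accepted with probability $\alpha x_e$. A rule that serves every edge at rate $\alpha$ earns $\alpha\,\mathbb E[\mathrm{OPT}]$ in expectation.*

*Proof.* The vector $\hat r$ has the law of $r$ and is independent of the history. This gives the first claim and $\Pr\{e\in R_t\}=x_e$ for $e\in E_t$. Given $R_t$, the decision on $e$ is independent of $r(e)$. So $e$ earns

$$\alpha\,\mathbb E[r(e)\mathbf 1_{\{e\in R_t\}}]=\alpha\,\mathbb E[r(e)\mathbf 1_{\{e\in O(r)\}}]$$

in expectation. Summing over $e$ finishes the proof. □

If all earlier edges are served at rates at most $\alpha$, then (1) and Markov's inequality give

$$\Pr\{u\text{ is full before slot }t\}\le\alpha. \tag{4}$$

Also, the edges of $R_t$ have distinct earlier endpoints and respect the arriving vertex's capacity. So a rule outputs a matching provided it never accepts an edge whose earlier endpoint is full.

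**Lemma 4.** *(Validity of Thinning) `Thin`$(F,\emptyset,1/2)$ serves each edge of $F$ at rate $1/2$. If every feasible set has at most one edge of $H$, then `Thin`$(E,H,1/3)$ serves every edge at rate $1/3$ and accepts at most one edge of $H$.*

*Proof.* Eligibility is independent of $R_t$. It therefore suffices to show, by induction on $t$, that each edge is eligible with probability at least $\alpha$. In the first case this is (4).

In the second case, $\sum_{e\in H}x_e\le1$, so an edge of $H$ has been accepted with probability at most $1/3$. With (4), the probability of eligibility is at least $1-1/3-1/3$. Since $|R_t\cap H|\le1$, at most one edge of $H$ is ever accepted. □

**Lemma 5.** *(Structure of the Budget Constraint) If $\beta\le5/3$, then case (a) or case (b) of Section 4.2 holds.*

*Proof.* **Overview:** If (a) fails, two minimal budget violations share one edge, and they use nearly all of the total cost.

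**Detailed Proof:** A *circuit* is an inclusion-minimal matching of cost greater than $1$. Every circuit has at least two edges, and a matching is feasible exactly when it contains no circuit. If there are no circuits, (a) holds with $Q=\emptyset$.

Otherwise, let $f$ be a cheapest edge among those lying in circuits. Take a circuit $C\ni f$ and the feasible set $Q=C\setminus\{f\}$. If $E\setminus Q$ contains no circuit, (a) holds. Suppose it contains a circuit $C'$. Two disjoint circuits would cost more than $2$, so $C\cap C'=\{f\}$. Then

$$5/3\ge d(C)+d(C')-d(f)>2-d(f).$$

Thus $d(f)>1/3$, and every edge lying in a circuit costs more than $1/3$.

If $C$ had at least three edges, then $\beta\ge d(C\setminus\{f\})+d(C')>2/3+1$, a contradiction. The same applies to $C'$. Hence $C=\{f,g\}$ and $C'=\{f,h\}$ with $g\ne h$. Both $d(g)$ and $d(h)$ exceed $1/2$, because they are at least $d(f)$.

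Let $H=\{f,g,h\}$. Any two of its edges exceed the budget, and $d(H)>3/2$. Every other edge costs less than $1/6$ and so lies in no circuit. Therefore (b) holds. □

*Proof of Theorem 2.* By Lemmas 4 and 5, the Circuit Rule always outputs a feasible set. In case (a), it serves edges in $Q$ at rate $1/3$ and the others at rate $\frac23\cdot\frac12$. In case (b), it serves every edge at rate $1/3$. Lemma 3 gives $\alpha^*(\beta)\ge1/3$, and Theorem 1 with $k=1$ gives the reverse inequality. □

### B.3 Analysis of the Seat Rule

**Lemma 6.** *(Validity of the Seat Rule) On a one-sided instance with $\beta\le2$, the Seat Rule outputs a feasible set and serves every edge at rate $1/3$.*

*Proof.* **Overview:** We bound the accepted cost seat by seat, using (2).

**Detailed Proof:** First consider `Route`$(F)$. The edges at an offline vertex arrive in distinct time slots. By induction, each earlier edge $e'\in F$ at that vertex occupies seat $s$ with probability $|I_{e'}\cap s|/2$. So $s$ is empty with probability $1-\ell/2$, independently of the current candidate set. A candidate sent to $s$ is therefore accepted with probability $(1-\ell/2)/(2-\ell)=1/2$.

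*Case (a).* List the seats in any order. The first group is the longest prefix of total $w$-value at most $1-D$. The second is the next seat, if any, and the third contains the rest. By (2), each group has total $w$-value at most $1-D$.

Each seat holds at most one edge, so all capacities are respected. A seat in the chosen group costs at most $q_s+w_s$, and any other seat costs at most $q_s$. The total is at most $D+(1-D)=1$. Owners are served at rate $1/3$, and guests at rate $\frac23\cdot\frac12$.

*Case (b).* We first check that $Q$ is feasible. This is clear if $Q=\{g\}$. If $Q=\{g,g'\}$, the half-open interval $I_g\cup I_{g'}$ contains two integers, so $x_g+x_{g'}>1$. Then $O(r)$ contains both edges with positive probability, and $Q$ is feasible.

Now consider `Route`$(E\setminus Q)$. By the sorted layout, an edge meeting a seat $s'$ costs at most $p_{s'}$. If $g$ is followed by a guest, that guest costs $q_s$ and all later edges cost at most $q_s$. Otherwise, no edge outside $Q$ meets $s$. In either event, the accepted cost is at most

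$$\sum_{s'\ne s}p_{s'}+q_s=\sum_{s'}p_{s'}-w_s<(2-D)-(1-D)=1.$$

Each seat again holds at most one edge. The rates are $1/3$ on $Q$ and $\frac23\cdot\frac12$ elsewhere. □

*Proof of Theorem 3.* Lemmas 3 and 6 give $\alpha^*_{\rm bip}(\beta)\ge1/3$ for $\beta\le2$. Theorem 1 with $k=1$ and $k=2$ gives the two upper bounds. □

### B.4 Analysis of the Reuse Rule

We first check that the required $\tau$ exists. There are finitely many possible accepted sets. By induction along the scan, their masses are continuous in $\tau$. This includes points where $L_e=0$, because the mass accepting $e$ is at most $L_e$. Hence $\min_eL_e(\tau)-\tau$ is continuous and nonnegative at $0$, and the intermediate value theorem applies.

So slot $t$ is well defined whenever $\mu(X=0)\ge1$ before it. Each candidate is then accepted on mass $\tau+(1-\tau)=1$, that is, at rate $\alpha$.

For $b\in(0,1/2)$, define

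$$z_b=\mu(0<X\le b)-1,\qquad y_b=\mu(b<X\le1-b).$$

**Lemma 7.** *(Cost Distribution Invariant) Suppose slots $1,\dots,t$ are well defined. If $z_b\le\mathrm e^{-y_b}$ before slot $t$, then the same holds after it.*

*Proof.* **Overview:** For each candidate set, the new pair $(y_b,z_b)$ lies below one fixed tangent of the exponential curve.

**Detailed Proof:** Drop the subscript $b$ and put $\lambda=\mathrm e^{-y}$. Let $z',y'$ be the new values conditional on $R_t=R$. We claim that

$$(1-\lambda)z'+\lambda(z'+y')\le\lambda(1+y). \tag{5}$$

This inequality is linear, so it survives averaging over $R$. The averaged values then satisfy $z'\le\lambda(1+y-y')\le\mathrm e^{-y'}$, as required.

Costs never decrease. Thus $z$ and $z+y$ can grow only through the newly opened runs, which have mass $1-\tau$ and cost $d(R)$. If $R=\emptyset$, $\tau=1$, or $d(R)>1-b$, neither grows. The left side of (5) is then at most $z+\lambda y\le\lambda(1+y)$.

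Otherwise, choose $e\in R$ with $L_e(\tau)=\tau$. Open runs accept $e$ whenever it is available. By (4), its earlier endpoint is full on mass at most $1$.

*Case 1: $d(R)\le b$.* Every run with $0<X\le1-b$ has room for all of $R$, so $\tau\ge z+y$. Hence $z'\le z+1-\tau\le1-y\le\lambda$, and $z'+y'\le1$. The left side of (5) is at most $\lambda(2-\lambda)\le\lambda(1+y)$.

*Case 2: $d(e)\le b<d(R)\le1-b$.* Here $z'\le z\le\lambda$. Every previously open run that ends with cost at most $1-b$ had room for $e$, so these runs have mass at most $1+\tau$. Adding the newly opened runs gives $z'+y'\le1$. We conclude as in Case 1.

*Case 3: $b<d(e)\le d(R)\le1-b$.* Every run with $0<X\le b$ has room for all of $R$. Unless the earlier endpoint of $e$ is full, such a run accepts $e$ and its cost exceeds $b$. Thus $\tau\ge z$ and $z'\le0$. Also $z'+y'\le z+y+1-\tau\le1+y$, which gives (5). □

**Lemma 8.** *(Enough Empty Runs) If $z_b\le\mathrm e^{-y_b}$ for all $b\in(0,1/2)$ and $\int X\,d\mu\le1$, then $\mu(X=0)\ge1$.*

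*Proof.* Let $N=\mu(X>0)$. Since $X\le1$,

$$N-1\le\int_{\{X>0\}}(1-X)\,d\mu=\int_0^1\mu(0<X\le s)\,ds=\int_0^{1/2}(2+2z_b+y_b)\,db.$$

If $y_b\le2$, convexity of $2\mathrm e^{-y}+y$ bounds the last integrand by $4+2\mathrm e^{-2}$. If $y_b>2$, then $1+z_b+y_b\le N$ bounds it by $N+1+\mathrm e^{-2}$.

For $N>3+\mathrm e^{-2}$, both bounds are less than $2(N-1)$, a contradiction. Thus $N\le3+\mathrm e^{-2}$, while the total mass is $4+\mathrm e^{-2}$. □

*Proof of Theorem 4.* Initially $z_b=-1$ and $\mu(X=0)=4+\mathrm e^{-2}$. Suppose the rule is well defined through slot $t$. All edges so far are served at rate $\alpha$, so (1) gives $\int X\,d\mu\le1$ after that slot. Lemmas 7 and 8 then show that slot $t+1$ is well defined. By induction, every edge is served at rate $\alpha$. The output is feasible by construction, and Lemma 3 completes the proof. □
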